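\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\scrA}{{\mathscr A}}
\newcommand{\scrF}{{\mathscr F}}
\newcommand{\scrG}{{\mathscr G}}
\newcommand{\scrP}{{\mathscr P}}
\newcommand{\scrV}{{\mathscr V}}
\newcommand{\ep}{\epsilon}
\newcommand{\tht}{\theta}
\newcommand{\ctg}{\mathbin{\lhd}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the frequentist validity of credible sets of fixed level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleijn has shown that enlarged credible sets are asymptotic confidence
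sets whenever the prior induces remote contiguity. In non-parametric
problems his theorem needs credible levels exponentially close to one,
and an enlargement that is known in advance. We prove a stronger
theorem under the same conditions on the prior, in which a very high
level at one sample size can be exchanged for an arbitrary fixed level
at several sample sizes. For i.i.d.\ data, a Kullback--Leibler prior
mass bound at rate $\ep_n$ implies that, outside a small fraction of
the sample sizes, the convex hull of every credible set of fixed level
passes within Hellinger distance $O(\ep_n)$ of the truth. No testing
or entropy condition is imposed and the likelihood is not tempered.
Neither the hull nor the exceptional sample sizes can be avoided, and
the radius of enlargement is optimal within a factor $\sqrt3$ at every
level. We also show that the Bhattacharyya distance between prior and
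posterior supplies a data-dependent radius, which is honest and of the
right order whenever the prior mass bound has a matching upper bound.
\end{abstract}


\section{Introduction}
\label{sec:intro}

This paper asks what a frequentist may conclude from an ordinary
credible set, of level $95\%$ say, if all that is known about the prior
is that it does not neglect the true distribution of the data. Under
such an assumption the posterior need not be consistent. Nevertheless,
Kleijn \cite{Kleijn21} proved that credible sets can be enlarged to
confidence sets, provided their levels tend to one fast enough. We
extend his theorem to levels that do not tend to one at all.

The main tool is a counting inequality, lemma~\ref{lem:count}. Follow
the posterior as the observations come in, and count the sample sizes
at which it gives mass $\gamma$ or more to \emph{some} convex set at
distance $r$ from the truth. The set may depend on the data and may
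change with every observation. The lemma says that each sample size
counted costs a multiple of $\gamma r^2$ in log marginal likelihood.
Remote contiguity limits the total cost, and hence the count.

For methodology this means that confidence sets can be derived from
posteriors that are known only up to a fixed error in total variation,
as is the case when they are simulated. Moreover, the amount of
enlargement can be read off from the posterior itself.

We first review what is known. Section~\ref{sec:sep} presents the
counting inequality. Section~\ref{sec:conf} contains the main result,
theorem~\ref{thm:main}, followed by its form for i.i.d.\ data, lower
bounds and data-dependent radii. Conclusions are drawn in
section~\ref{sec:concl}. Appendix~\ref{app:defs} fixes the setting and
notation, appendix~\ref{app:ex} has the examples and counterexamples,
and appendix~\ref{app:proofs} has the proofs.

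\subsection{Credible levels and frequentist coverage}

Cox \cite{Cox93} and Freedman \cite{Freedman99} showed that
non-parametric credible sets can have very poor coverage. A general
remedy is based on the following notion from \cite{Kleijn21}: $Q_n$ is
\emph{remotely contiguous} with respect to $P_n$ at rate $\rho_n$,
written $Q_n\ctg\rho_n^{-1}P_n$, if $Q_n\phi_n\to0$ for all statistics
$0\leq\phi_n\leq1$ with $P_n\phi_n=o(\rho_n)$. Below, $P_n^{\Pi_n|B}$
is the mixture of the model distributions under the prior conditioned
on $B$.

\begin{theorem}[Kleijn \cite{Kleijn21}]
\label{thm:kleijn}
Consider priors $\Pi_n$, measurable sets $B_n(\tht)\ni\tht$ and
positive numbers $a_n=o(b_n)$. Suppose that, at $\tht_0\in\Theta$,
\begin{itemize}
\item[(i)] $\Pi_n(B_n(\tht_0))\geq b_n$,
\item[(ii)] $P_{\tht_0,n}\ctg b_na_n^{-1}P_n^{\Pi_n|B_n(\tht_0)}$.
\end{itemize}
If the $D_n$ are credible sets of level $1-o(a_n)$, then
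$\{\tht:B_n(\tht)\cap D_n\neq\varnothing\}$ contains $\tht_0$ with
$P_{\tht_0,n}$-probability tending to one.
\end{theorem}

For i.i.d.\ data, the usual source of (i) and (ii) is the prior mass
condition of Ghosal, Ghosh and van der Vaart \cite{Ghosal00},
\begin{equation}
\label{eq:mass}
  \Pi(B(\ep))\geq e^{-Kn\ep^2},\quad
  B(\ep)=\Bigl\{P:\,P_0\log\frac{p_0}{p}<\ep^2,\;
    P_0\log^2\frac{p_0}{p}<\ep^2\Bigr\}.
\end{equation}
With $\ep=\ep_n$, credible sets are then enlarged by $\ep_n$ in
Hellinger distance and their level has to be $1-e^{-K'n\ep_n^2}$, for
some $K'>K$. Typically $n\ep_n^2$ is a power of $n$, so this level is
far beyond what can be verified by sampling from the posterior. In
addition $\ep_n$ has to be known, and \cite{Kleijn21} points out that
the construction is not rate-adaptive for that reason.

Fixed levels are known to suffice when the posterior concentrates on
$B_n(\tht_0)$, see Kleijn and van Waaij \cite{KvW21}. Concentration
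takes more than (\ref{eq:mass}), as the counterexample of Barron,
Schervish and Wasserman \cite{Barron99} shows. One adds tests
\cite{Schwartz65}, entropy bounds \cite{Ghosal00} or summability of
square roots of prior masses \cite{Walker04}. Prior mass alone does give
Hellinger rates for two other objects: tempered posteriors
\cite{Zhang06,BPY19} and time averages of predictive densities
\cite{Barron87,Yang99}. The former have different credible sets. The
latter locate the mean of the posterior, but a set that omits $5\%$ of
the mass may lie at a fixed distance from that mean.

In fact, the level in theorem~\ref{thm:kleijn} cannot simply be lowered.

\begin{example}
\label{ex:intro}
Let $P_0$ be uniform on a square, viewed as a fine grid over a finite
field. Give prior mass $b_n$ to $P_0$, and spread the rest evenly over
the uniform distributions on graphs of polynomials of degree less than
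$n$. Conditions (i) and (ii) hold for all $a_n=o(b_n)$. Yet, with high
probability, the posterior after $n$ observations has mass $1-b_n$ at
the interpolating polynomial, whose distribution is almost singular with
respect to $P_0$ (see example~\ref{ex:poly}).
\end{example}

The posterior in this example is certain of a wrong answer, but only at
one sample size: before that it is diffuse, and the next observation
refutes it. For how long can a posterior be wrong in this way? Does a
set that remains credible over many sample sizes have to lie near the
truth? And can one tell how near, without knowing $\ep_n$? These are the
questions answered below.


\section{Posterior mass and separated sets}
\label{sec:sep}

In this section $n$ and the prior $\Pi$ are fixed and $P_0$ is the true
distribution of $X^n$. The data are revealed in stages
$X^0,X^1,\ldots,X^n$, and $M_t$ is the likelihood ratio of the prior
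predictive distribution with respect to $P_0$ at stage $t$. We work with
the unnormalised posterior,
\[
  m_t(A)=M_t\,\Pi(A|X^t),\qquad A\in\scrG.
\]
In a dominated model with likelihood ratios $L_t(\tht)$, this is
$\int_AL_t\,d\Pi$.

\subsection{Definition and a criterion for separation}

For every $A$, the process $m_t(A)^{1/2}$ is a $P_0$-supermartingale
(see appendix~\ref{app:defs}). We single out the sets on which it
decreases at a definite rate.

\begin{definition}
\label{def:sep}
Let $0\leq r\leq1$. A set $V\in\scrG$ is \emph{$r$-separated} from $P_0$
if, for all measurable $A\subset V$ and all $0\leq t<n$,
\begin{equation}
\label{eq:sep}
  P_0\bigl(m_{t+1}(A)^{1/2}\bigm|X^t\bigr)\leq(1-r^2)\,m_t(A)^{1/2},
  \quad\text{$P_0$-almost surely.}
\end{equation}
\end{definition}

Every set is $0$-separated. The following criterion is the one-step
calculation behind Le~Cam's tests for convex sets
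\cite[section~16.4]{LeCam86} and Walker's martingale argument
\cite{Walker04}.

\begin{lemma}
\label{lem:crit}
Let $X^t=(X_1,\ldots,X_t)$ and let the model have conditional densities.
Suppose that for all $t<n$, all $x^t$ and all probability measures $\nu$
on $V$, the conditional distributions of $X_{t+1}$ satisfy,
\[
  H\Bigl(P_0(\,\cdot\,|x^t),\int P_\tht(\,\cdot\,|x^t)\,d\nu(\tht)\Bigr)
  \geq r.
\]
Then $V$ is $r$-separated from $P_0$, for every prior.
\end{lemma}

For i.i.d.\ data the condition says that the set $\co V$ of all mixtures
of elements of $V$ is at Hellinger distance at least $r$ from the true
distribution. Examples~\ref{ex:gauss} and~\ref{ex:markov} treat Gaussian
sequences and Markov chains.

\subsection{A counting inequality}

Iteration of (\ref{eq:sep}) controls the posterior mass of one separated
set that is chosen in advance. Credible sets are chosen after seeing the
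data, so we have to control all separated sets at once, and there are
too many of them for a union bound. The next lemma does not depend on
their number. For $0<\gamma<1$, define,
\[
  c(\gamma)=\frac{\gamma}{\gamma+4\sqrt{1-\gamma}}.
\]
Note that $c(\gamma)\geq\gamma/4$ and that $c(\gamma)\to1$ as
$\gamma\to1$. The requirement that a family be \emph{countably
determined} only serves measurability and is automatic in dominated
models (see appendix~\ref{app:defs}).

\begin{lemma}
\label{lem:count}
Let $\scrV$ be a countably determined family of sets that are
$r$-separated from $P_0$, let $0<\gamma<1$ and let,
\[
  N=\#\Bigl\{0\leq t<n:\,\sup_{V\in\scrV}\Pi(V|X^t)\geq\gamma\Bigr\}.
\]
Then,
\begin{equation}
\label{eq:count}
  P_0\Bigl(M_n^{1/2}\,e^{c(\gamma)r^2N}\Bigr)\leq\sqrt{8/\gamma}.
\end{equation}
\end{lemma}

So $2c(\gamma)r^2N$ exceeds $\log(1/M_n)$ by at most a term that is
bounded in probability, whatever the prior. Like \cite{Walker04}, the
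proof follows a sum of square roots of masses over a partition of the
model. There the partition is fixed and the sum is assumed to be finite.
Here the partition starts out trivial and is refined as the data come
in: a separated cell is split off only when it carries so much posterior
mass that a suitably weighted sum does not increase. This is why no
condition on the prior appears.


\section{Confidence sets from credible sets of fixed level}
\label{sec:conf}

We now combine lemma~\ref{lem:count} with remote contiguity, first in
general and then for i.i.d.\ data. After that we show that the result is
close to the best possible and we estimate the radius it requires.

\subsection{Coverage under remote contiguity}

\begin{definition}
\label{def:cred}
Given $X^n$, a set $D\in\scrG$ is \emph{$(\gamma,k)$-credible} if
$\Pi(D|X^t)\geq\gamma$ for at least $k$ of the stages $0\leq t<n$.
\end{definition}

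All these posteriors are based on the same prior $\Pi_n$. Both $D$ and
the $k$ stages may depend on the entire sample.

\begin{theorem}
\label{thm:main}
Assume conditions (i) and (ii) of theorem~\ref{thm:kleijn}. Let
$0<\alpha_n\leq1$, $0<\gamma_n<1$, $0\leq r_n\leq1$ and
$0\leq k_n\leq n$ satisfy,
\begin{equation}
\label{eq:budget}
  \frac{\alpha_n}{\gamma_n}\,e^{-2c(\gamma_n)\,k_nr_n^2}=o(a_n).
\end{equation}
For each $\tht$, let $\scrV_n(\tht)$ be a countably determined family of
sets that are $r_n$-separated from $P_{\tht,n}$, and enlarge sets $D$ to,
\begin{equation}
\label{eq:enlarge}
  C_n(D)=\{\tht:B_n(\tht)\cap D\neq\varnothing\}\cup
  \{\tht:\text{no $V\in\scrV_n(\tht)$ contains $D$}\}.
\end{equation}
Then, with $P_{\tht_0,n}$-probability tending to one, $\tht_0\in C_n(D)$
simultaneously for all $(\gamma_n,k_n)$-credible sets $D$ with
$\Pi(D|X^n)\geq1-\alpha_n$. If $\alpha_n=1$, the first set in
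(\ref{eq:enlarge}) may be omitted.
\end{theorem}

Theorem~\ref{thm:kleijn} is the case $k_n=r_n=0$, $\gamma_n=1/2$ and
$\scrV_n(\tht)=\{\Theta\}$, in which (\ref{eq:budget}) reduces to
$\alpha_n=o(a_n)$. At the other extreme $\alpha_n=1$, the level
$\gamma_n$ is constant or even tends to zero, and (\ref{eq:budget}) is
met through the product $k_nr_n^2$.

\subsection{Hellinger enlargement for i.i.d.\ data}
\label{sub:iid}

In the rest of this section $\scrP$ is a dominated model and
$X^n\sim P_0^n$. For non-empty $D$ we use the enlargement,
\[
  C(D,r)=\{P\in\scrP:H(P,\co D)\leq r\}.
\]
Because $H^2$ is jointly convex, $\co D$ has the same diameter as $D$.
Therefore,
\begin{equation}
\label{eq:diam}
  \diam_HC(D,r)\leq\diam_HD+2r,
\end{equation}
just as for the enlargement used in \cite{Kleijn21}. For the same
reason, if $D$ is a Hellinger ball then $C(D,r)$ lies in the concentric
ball whose radius is larger by $r$.

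\begin{corollary}
\label{cor:iid}
Assume conditions (i) and (ii) at $P_0$. Fix $0<\gamma<1$, let
$1\leq k_n\leq n$, let $\omega_n\to\infty$ arbitrarily slowly and put,
\[
  r_n^2=\frac{\log(1/a_n)+\omega_n}{2c(\gamma)\,k_n}.
\]
Then, with probability tending to one, $P_0\in C(D,r_n)$ for all
$(\gamma,k_n)$-credible $D$.
\end{corollary}

Under (\ref{eq:mass}) there is an explicit bound for finite $n$. Call a
sample size $t$ \emph{$(\gamma,r)$-exceptional} if there is a
$D\in\scrG$ with $\Pi(D|X^t)\geq\gamma$ and $P_0\notin C(D,r)$.

\begin{theorem}
\label{thm:finite}
Assume (\ref{eq:mass}) for some $K,\ep>0$. Let $0<\gamma<1$,
$1\leq k\leq n$ and,
\[
  \ell=(K+2)\,n\ep^2,\qquad r^2=\frac{\ell}{c(\gamma)\,k},\qquad
  \delta=\frac1{n\ep^2}+\sqrt{8/\gamma}\;e^{-\ell/2}.
\]
With probability at least $1-\delta$, fewer than $k$ of the sample sizes
$t<n$ are $(\gamma,r)$-exceptional. On that event, $P_0\in C(D,r)$ for
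all $(\gamma,k)$-credible $D$.
\end{theorem}

When $k$ is a fixed fraction of $n$, however small, $r$ is a constant
multiple of $\ep$. The bound is uniform over all $P_0$ that satisfy
(\ref{eq:mass}). There are two simple ways to use it, both based on a
window $I\subset\{0,\ldots,n-1\}$ of sample sizes with $|I|\geq k$.

The first is to draw $T$ uniformly from $I$, independently of the data,
and take any level-$\gamma$ credible set $D$ for the single posterior
$\Pi(\,\cdot\,|X^T)$. Then $C(D,r)$ has coverage at least
$1-\delta-k/|I|$.

The second is to take any credible set of level $\gamma+(1-\gamma)k/|I|$
for the averaged posterior $|I|^{-1}\sum_{t\in I}\Pi(\,\cdot\,|X^t)$,
which is familiar from prediction problems \cite{GvO17}. Such a set is
$(\gamma,k)$-credible, since otherwise its average mass would be
smaller. For instance, let $n$ be a multiple of four and take
$I=\{n/2,\ldots,n-1\}$, $k=n/4$ and $\gamma=0.9$, so that
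$c(\gamma)>0.4$. Then \emph{every $95\%$ credible set for the averaged
posterior, enlarged with $r^2=10(K+2)\ep^2$, has coverage at least
$1-\delta$.}

If the posteriors are replaced by approximations with total-variational
error at most $\tau<\gamma$, all of this remains true with $\gamma-\tau$
in place of $\gamma$ in $r$ and $\delta$. Likewise, the level of a
proposed set can be checked to within $\tau$, at any given confidence,
from a number of fresh draws that does not depend on $n$.

The same argument shows what is left of Schwartz's theorem
\cite{Schwartz65} when its testing condition is deleted.

\begin{corollary}
\label{cor:schwartz}
Let $\Pi$ be a fixed prior with $\Pi(P:P_0\log(p_0/p)<\ep)>0$ for all
$\ep>0$. Then, almost surely, the $(\gamma,r)$-exceptional sample sizes
have asymptotic density zero, for all $0<\gamma<1$ and $r>0$.
\end{corollary}

\subsection{Lower bounds}

Corollary~\ref{cor:iid} involves several sample sizes, a convex hull and
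a radius that grows when $\gamma$ or $k_n$ decreases. All three are
necessary. Define,
\[
  \lambda(\gamma)=\max\Bigl\{\frac12,\frac1{\log(1/(1-\gamma))}\Bigr\}.
\]

\begin{theorem}
\label{thm:lower}
Let $\scrP$ consist of all distributions on $\mathbb R^2$ with a
Lebesgue density and let $P_0$ be uniform on the unit square. Let
$\ell_n\to\infty$ and $b_n=e^{-\ell_n}$. For each statement below there
are finitely supported priors $\Pi_n$ with $\Pi_n(\{P_0\})=b_n$, under
which it holds with probability tending to one.
\begin{itemize}
\item[(a)] The posterior $\Pi(\,\cdot\,|X^n)$ has mass $1-b_n$ at a single
  point $P$ with $H^2(P_0,P)\geq1-1/n$.
\item[(b)] There is a set $D$ with $\Pi(D|X^t)=1-b_n$ for all $t\leq n$
  and $H^2(P_0,D)\geq1-1/n$.
\item[(c)] There is a $(\gamma,k_n)$-credible set $D$ with
  $H^2(P_0,\co D)\geq\lambda\,\ell_n/k_n$. Here $0<\gamma<1$,
  $0<\lambda<\lambda(\gamma)$ and integers $k_n\leq n/2$ with
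  $\ell_n=o(k_n)$ are given in advance.
\end{itemize}
\end{theorem}

These priors satisfy (i) and (ii) with $B_n(P)=\{P\}$ and any
$a_n=o(b_n)$. By (a), the level in theorem~\ref{thm:kleijn} is optimal
if only the last posterior is used, even for credible balls. By (b), the
hull cannot be left out. As for (c), corollary~\ref{cor:iid} applies to
these priors with $r_n^2=(1+o(1))\ell_n/(2c(\gamma)k_n)$. Writing
$y=\log(1/(1-\gamma))$,
\[
  \frac1{2c(\gamma)}=\frac12+\frac1{\sinh(y/2)}
  \leq\frac12+\frac2y\leq3\lambda(\gamma).
\]
So the radius in corollary~\ref{cor:iid} is asymptotically optimal
within a factor $\sqrt3$ for every $\gamma$, and the factor tends to one
as $\gamma\to1$.

\subsection{Data-dependent radii}

The rate $\ep$ in (\ref{eq:mass}) depends on $P_0$, usually through its
smoothness. Confidence sets cannot adapt to that rate and be honest
without some restriction on $P_0$ \cite{Robins06}. Under polished-tail
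and related restrictions, adaptive credible balls have been obtained in
Gaussian sequence models \cite{Szabo15,Belitser17}, and by Rousseau and
Szab\'o \cite{Rousseau20} for sieve priors in general models, subject to
testing, entropy and uniform likelihood conditions. Ohn \cite{Ohn26}
treats regression with neural networks by adding a multiple of the
selected network's complexity term to the squared credible radius. Our
correction is also additive, but it is defined for an arbitrary prior,
where there is no dimension to select. We use,
\[
\begin{split}
  \Delta_n&=-2\log\int\Bigl(\frac{d\Pi(\,\cdot\,|X^n)}{d\Pi}\Bigr)^{1/2}d\Pi\\
  &=\log\int\prod_{i=1}^np(X_i)\,d\Pi(P)
    -2\log\int\prod_{i=1}^np(X_i)^{1/2}\,d\Pi(P),
\end{split}
\]
which is twice the Bhattacharyya distance between posterior and prior.

\begin{theorem}
\label{thm:adapt}
Choose $0<\eta\leq1$, $0<\gamma<1$ and $1\leq k\leq n$, and define
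$\hat\ell=4\Delta_n/\eta$. Assume (\ref{eq:mass}) for some $K,\ep>0$ and
put $\ell=(K+2)n\ep^2$. Then $\hat\ell\leq8\ell/\eta$ with probability
at least $1-2/(n\ep^2)$. If, in addition,
\begin{equation}
\label{eq:upper}
  \Pi\bigl(P:\,nH^2(P_0,P)\leq\ell\bigr)\leq e^{-\eta\ell},
\end{equation}
then with probability at least
$1-2/(n\ep^2)-2e^{-\eta\ell/4}-\sqrt{8/\gamma}\,e^{-\ell/2}$, we have
$\ell\leq\hat\ell\leq8\ell/\eta$ and,
\begin{itemize}
\item[(a)] $H^2(P_0,\co D)\leq\hat\ell/(c(\gamma)k)$ for all
  $(\gamma,k)$-credible $D$,
\item[(b)] $H^2(P_0,D)\leq\hat\ell/n$ for all $D$ with
  $\Pi(D|X^n)\geq1-e^{-2\hat\ell}$.
\end{itemize}
\end{theorem}

Neither $K$ nor $\ep$ enters the procedure. Part~(a) makes
theorem~\ref{thm:finite} adaptive, and part~(b) does the same for
Kleijn's original construction at a single sample size. For $k$
proportional to $n$, the radius is of order $\ep$ for every $\ep$ that
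satisfies (\ref{eq:mass}), whether or not (\ref{eq:upper}) holds.
Condition (\ref{eq:upper}) is the restriction that buys honesty. It says
that the exponent in (\ref{eq:mass}) is of the right order, and $\eta$
has the role of a self-similarity constant. Example~\ref{ex:sieve}
verifies it for sieve priors.


\section{Conclusions}
\label{sec:concl}

The findings can be summarised under three headings.

\begin{itemize}
\item[] {\it Fixed credible levels}\\
Remote contiguity suffices to convert credible sets of any fixed level
into confidence sets, if the level is maintained over enough sample
sizes. For i.i.d.\ data and a fixed fraction of the sample sizes, the
enlargement is of the same order as for levels exponentially close to one.
\end{itemize}
These are statements about coverage. As in theorem~\ref{thm:kleijn},
the assumptions do not force credible sets to be small. When they are
small, which can be seen from the data, so are the confidence sets, by
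(\ref{eq:diam}).

\begin{itemize}
\item[] {\it The nature of posterior inconsistency}\\
Under a prior mass condition the posterior may stay far from the truth
at all sample sizes. At most of them, however, it surrounds the truth,
in the sense that every set of appreciable mass has a mixture close to it.
\end{itemize}
Theorem~\ref{thm:lower} shows that our bound on the number of exceptions
has the right order. We have not determined the optimal constant for
fixed $\gamma$.

\begin{itemize}
\item[] {\it Adaptive uncertainty quantification}\\
When prior mass near the truth is bounded from both sides, the distance
between prior and posterior estimates $n\ep_n^2$ up to constants. This
gives honest enlargements of the right order for arbitrary priors in
dominated i.i.d.\ models.
\end{itemize}


\appendix

\section{Definitions and conventions}
\label{app:defs}

For each $n$, the sample space carries $\sigma$-algebras
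$\scrF_0\subset\cdots\subset\scrF_n$, where $\scrF_0$ is trivial and
$\scrF_n$ describes the whole sample. Conditioning on $X^t$ means
conditioning on $\scrF_t$. The model $\tht\mapsto P_{\tht,n}$ is a
Markov kernel defined on a measurable space $(\Theta,\scrG)$. We suppress
$n$ where possible. For a prior $\Pi$ and $A\in\scrG$, let
$Q_A=\int_AP_\tht\,d\Pi(\tht)$, so that $P^\Pi=Q_\Theta$ is the prior
predictive distribution and $P^{\Pi|A}=Q_A/\Pi(A)$. The posterior at
stage $t$ is assumed to exist as an $\scrF_t$-measurable Markov kernel
with,
\[
  \int_F\Pi(A|X^t)\,dP^\Pi=Q_A(F),\qquad F\in\scrF_t,\;A\in\scrG.
\]
As in \cite{Kleijn21}, we assume that $P^\Pi$ dominates the true
distribution $P_0$ of the sample, so that posteriors are well defined
under $P_0$. This is implied by the prior mass assumptions of
theorems~\ref{thm:finite}, \ref{thm:lower} and~\ref{thm:adapt} and
corollary~\ref{cor:schwartz}.

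Take the Lebesgue decomposition of $P^\Pi$ with respect to $P_0$ on
$\scrF_t$. Let $M_t$ be the density of the continuous part and let
$O_t\in\scrF_t$ be a $P_0$-null set that carries the singular part. Then,
\begin{equation}
\label{eq:density}
  \int_Fm_t(A)\,dP_0=Q_A(F\setminus O_t),\qquad F\in\scrF_t.
\end{equation}
For $F\in\scrF_t$, apply this at stage $t+1$ to the set $F\setminus O_t$.
It follows that $\int_Fm_{t+1}(A)\,dP_0\leq\int_Fm_t(A)\,dP_0$. So
$m_t(A)$ is a supermartingale, and by Jensen's inequality so is
$m_t(A)^{1/2}$.

A family $\scrV\subset\scrG$ is \emph{countably determined} if it has a
countable subfamily that gives the same value of $\sup_V\Pi(V|X^t)$ for
all $t$, almost surely. (An empty supremum is zero.) When we call a model
\emph{dominated}, or say that it has conditional densities, we mean that
the densities are jointly measurable and that $\scrG$ is countably
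generated, and we use the posterior given by Bayes's formula. Then every
family is countably determined: it has a countable dense subfamily for
the pseudo-metric $\Pi(V\triangle V')$, and the posteriors are
absolutely continuous with respect to $\Pi$.

\subsubsection*{Notation}

Expectations are written $Pf$. The Hellinger distance is normalised by
$H^2(P,Q)=1-\int\sqrt{pq}$, so that $H\leq1$ and
$2H^2(P,Q)\leq P\log(p/q)$. Distances to sets are infima. For i.i.d.\
data, $\Theta=\scrP$, $P_0$ denotes the distribution of one observation
and $L_t(P)=\prod_{i\leq t}(p/p_0)(X_i)$. A statement about all sets $D$
holds with probability at least $1-\delta$ if it holds on a measurable
event of that probability.


\section{Applications and examples}
\label{app:ex}

\subsection{Posteriors that interpolate}

The construction below is in the spirit of the counterexample in
\cite{Barron99}. It relies on the classical fact that a random
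polynomial of degree less than $d$ over a finite field has $d$-wise
independent values \cite{Joffe74}.

\begin{example}
\label{ex:poly}
Let $P_0$ be uniform on $[0,1)^2$, let $q\geq n^3$ be prime and let
$0<\rho\leq1$. Divide the strip $[0,\rho)\times[0,1)$ into $q^2$ cells
of equal area, labelled by $(u,y)\in\mathbb F_q^2$. For a polynomial $f$
over $\mathbb F_q$, let $P_f$ have density $q$ on the cells $(u,f(u))$,
density zero on the other cells, and density one on the rest of the unit
square. Let $\Lambda_d$ be the distribution of $P_f$ when $f$ is uniform
among the $q^d$ polynomials of degree less than $d$. Given $0<b<1$ and a
probability vector $(w_1,\ldots,w_n)$, take the prior,
\[
  \Pi=b\,\delta_{P_0}+(1-b)\sum_{d=1}^nw_d\,\Lambda_d.
\]
Extend the sample to an infinite sequence. The labels $(U_i,Y_i)$ of the
successive observations that fall in the strip are i.i.d.\ uniform on
$\mathbb F_q^2$. Let $E$ be the event that $U_1,\ldots,U_n$ are distinct
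and that there is no $1\leq d<n$ for which the first $d+1$ labels lie on
the graph of a polynomial of degree less than $d$. Given distinct $U_i$,
the latter coincidence has probability $1/q$ for each $d$. So the
probability that $E$ fails is at most $n(n-1)/(2q)+(n-1)/q\leq1/n$.

Assume that $E$ occurs, and that $j=j(t)$ of the first $t\leq n$
observations lie in the strip. Then $L_t(P_f)=q^j$ if the graph of $f$
contains the first $j$ labels, and $L_t(P_f)=0$ otherwise. Under
$\Lambda_d$ the first case has probability $q^{-j}$ if $d\geq j$, and
probability zero if $d<j$. Let $f_j$ be the polynomial of degree less
than $j$ through the first $j$ labels. We find that,
\begin{equation}
\label{eq:poly}
  M_t=b+(1-b)\sum_{d\geq j}w_d,\qquad
  \Pi(\{P_{f_j}\}|X^t)\geq\frac{(1-b)\,w_j}{M_t}\quad(j\geq1).
\end{equation}
Finally, let $D$ consist of at most $n$ of the $P_f$. Any $Q\in\co D$
agrees with $P_0$ outside the strip, and inside the strip it puts mass
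$\rho$ on a set of area at most $\rho n/q$. By the Cauchy--Schwarz
inequality its affinity with $P_0$ is at most $1-\rho+\rho\sqrt{n/q}$, so,
\begin{equation}
\label{eq:polydist}
  H^2(P_0,\co D)\geq\rho\,(1-1/n).
\end{equation}
\end{example}

\subsection{Gaussian sequences and Markov chains}

In both examples we apply theorem~\ref{thm:main} with $\alpha_n=1$ and
fixed $\gamma$, assuming (i), (ii) and $\log(1/a_n)=o(k_n)$.

\begin{example}
\label{ex:gauss}
Let $X_1,\ldots,X_n$ be independent copies of $X=\tht+\xi$, where
$\tht\in\ell^2$ and $\xi$ has independent standard normal coordinates.
Let $V\subset\ell^2$ be a convex Borel set at norm distance at least
$\sigma>0$ from $\tht_0$. There is a unit vector $u$ with
$\langle\tht-\tht_0,u\rangle\geq\sigma$ on $V$. Put
$Z=\sum_ju_j(X-\tht_0)_j$. For any mixture $Q$ over $V$, the
Cauchy--Schwarz inequality gives,
\[
  1-H^2(P_{\tht_0},Q)\leq
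  \bigl(P_{\tht_0}e^{\sigma Z/2}\bigr)^{1/2}
  \bigl(Qe^{-\sigma Z/2}\bigr)^{1/2}\leq e^{-\sigma^2/8}.
\]
So $V$ is $r$-separated with $r^2=1-e^{-\sigma^2/8}$. Hence any convex
$(\gamma,k_n)$-credible set, enlarged in norm by a suitable multiple of
$(\log(1/a_n)/k_n)^{1/2}$, has coverage tending to one.
\end{example}

\begin{example}
\label{ex:markov}
Let $Z_1,\ldots,Z_{2n}$ be a Markov chain with a fixed starting point
and transition densities $p_\tht(y|x)\geq c_0>0$ with respect to a
probability measure $\mu$. Let each stage consist of two transitions.
Suppose that $V$ is non-empty and lies in a band: there are measurable
$l,u$ with $l(x,y)\leq p_\tht(y|x)^{1/2}\leq u(x,y)$ for all $x,y$ and
all $\tht\in V$. Put,
\[
  h(x)=\frac12\int\operatorname{dist}\bigl(p_{\tht_0}(y|x)^{1/2},
    [l(x,y),u(x,y)]\bigr)^2d\mu(y),\qquad\sigma^2=\int h\,d\mu.
\]
Mixtures of the densities $p_\tht(\,\cdot\,|x)$ stay in the band, so
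their squared Hellinger distance to $p_{\tht_0}(\,\cdot\,|x)$ is at least
$h(x)$. Apply the calculation in the proof of lemma~\ref{lem:crit} to
each of the two transitions of a stage that starts at $z$. For some
probability density $q$, the factor in (\ref{eq:sep}) is at most,
\[
\begin{split}
  \int\bigl(p_{\tht_0}(x|z)\,q(x)\bigr)^{1/2}(1-h(x))\,d\mu(x)
  &\leq\Bigl(\int p_{\tht_0}(x|z)(1-h(x))\,d\mu(x)\Bigr)^{1/2}\\
  &\leq1-\tfrac12c_0\sigma^2.
\end{split}
\]
Hence any $(\gamma,k_n)$-credible band for the root of the transition
density, enlarged in $L^2(\mu\times\mu)$ by a suitable multiple of
$(\log(1/a_n)/k_n)^{1/2}$, has coverage tending to one. No smoothness of
the kernels is needed.
\end{example}

\subsection{Adaptation with sieve priors}

\begin{example}
\label{ex:sieve}
Let $\Pi=\sum_j\pi_j\Pi^j$, where $\Pi^j$ lives on an arbitrary submodel
$\scrP_j$ and $\sum_{i\geq j}\pi_i\leq e^{-c_1j\log j}$. Suppose that
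$P_0$ satisfies (\ref{eq:mass}) with $\ep_n=A(\log n/n)^{s/(2s+1)}$, and
that it is self-similar in the sense that $H(P_0,\scrP_j)\geq c_0j^{-s}$
for all $j$. The ball in (\ref{eq:upper}) then meets $\scrP_j$ only if
$j\geq j_n=(c_0^2n/\ell)^{1/(2s)}$. Both $j_n\log j_n$ and $\ell$ are of
exact order $(n/\log n)^{1/(2s+1)}\log n$. So (\ref{eq:upper}) holds for
large $n$, with an $\eta$ that depends only on $A,K,c_0,c_1>0$ and a
compact range in $(0,\infty)$ for $s$. With $k$ proportional to $n$,
theorem~\ref{thm:adapt} gives coverage tending to one uniformly over all
such $P_0$, and a radius of order $(\log n/n)^{s/(2s+1)}$, without
knowledge of $s$.

For a concrete case, let $\scrP_j$ be the histograms on $[0,1]$ with $j$
equal bins, let $\Pi^j$ be uniform on the simplex of bin probabilities
and let $\sum_{i\geq j}\pi_i=j^{-j}$, so that $\pi_j\geq j^{-j}/2$. Let
$p_0\geq1/2$ satisfy $|p_0(x)-p_0(y)|\leq R|x-y|^s$, with $0<s\leq1$.
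For large $j$, with $\Pi^j$-probability at least $j^{-3j}$ the first
$j-1$ bin probabilities are within $j^{-3}$ of those of $P_0$. In that
case $\|p-p_0\|_\infty\leq(R+1)j^{-s}$, and so $P\in B(5(R+1)j^{-s})$.
The choice $j=\lceil(n/\log n)^{1/(2s+1)}\rceil$ gives (\ref{eq:mass})
for large $n$, with $A=5(R+1)$ and $K=1$.
\end{example}


\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of lemma~\ref{lem:crit}]
Let $A\subset V$. Where $m_t(A)=0$, also $m_{t+1}(A)=0$. Elsewhere, put
$\nu=m_t(\,\cdot\cap A)/m_t(A)$ and
$q=\int p_\tht(\,\cdot\,|X^t)\,d\nu(\tht)$. Then,
\[
  m_{t+1}(A)=m_t(A)\,\frac{q(X_{t+1})}{p_0(X_{t+1}|X^t)}.
\]
Given $X^t$, the square root of the last factor has expectation
$\int(q\,p_0(\,\cdot\,|X^t))^{1/2}\leq1-r^2$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:count}]
Let $V_1,V_2,\ldots$ be a countable subfamily that determines the
suprema. Call stage $t$ \emph{marked} if $\Pi(V_j|X^t)\geq\gamma$ for
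some $j$, and let $I_t$ be the indicator of this event. It is enough to
prove (\ref{eq:count}) with $\sum_{t<n}I_t$ in place of $N$, for every
$\gamma$. Indeed, $N$ is at most the number of stages marked at any level
$\gamma'<\gamma$, and we may let $\gamma'\uparrow\gamma$ by Fatou's lemma.

Put $\kappa=\sqrt{\gamma/8}$ and $c=c(\gamma)$. We consider measurable
partitions $\scrA=(A_0,A_1,\ldots,A_p)$ of $\Theta$ in which each cell
other than $A_0$ lies in a member of $\scrV$, and we define,
\[
  \Phi_t(\scrA)=m_t(A_0)^{1/2}+\kappa\sum_{i=1}^pm_t(A_i)^{1/2}.
\]
Let $\scrA_0$ have the single cell $A_0=\Theta$, so that
$\Phi_0(\scrA_0)=1$. Given $\scrA_t$, define $\scrA_{t+1}$ as follows.
If $t$ is marked, let $V$ be the first $V_j$ with
$\Pi(V_j|X^t)\geq\gamma$. If moreover,
\[
  m_t(A_0\cap V)>\tfrac12\gamma\,m_t(A_0),
\]
replace $A_0$ by $A_0\setminus V$ and add $A_0\cap V$ as a new cell. In
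all other cases $\scrA_{t+1}=\scrA_t$. Note that $\scrA_{t+1}$ takes
countably many values, each on an event in $\scrF_t$.

\emph{Splitting does not increase $\Phi_t$.} Suppose that a split takes
place, and let $G=m_t(A_0)$ and $g=m_t(A_0\cap V)$ be the masses before
the split. Since $g/G>\gamma/2=4\kappa^2$,
\[
  \sqrt{G}-\sqrt{G-g}\geq\frac{g}{2\sqrt G}\geq\kappa\sqrt g.
\]
So in all cases,
\begin{equation}
\label{eq:split}
  \Phi_t(\scrA_{t+1})\leq\Phi_t(\scrA_t).
\end{equation}

\emph{At a marked stage, the separated cells carry a fraction $c$ of
$\Phi_t$.} Now let $A_0,\ldots,A_p$ be the cells of $\scrA_{t+1}$ and put,
\[
  G=m_t(A_0),\qquad U=\sum_{i\geq1}m_t(A_i),\qquad
  S=\sum_{i\geq1}m_t(A_i)^{1/2}\geq\sqrt U.
\]
If $t$ is marked, then $m_t(A_0\cap V)\leq\gamma G/2$, whether or not a
split took place. Hence $\gamma(G+U)\leq m_t(V)\leq\gamma G/2+U$, that
is, $U\geq\gamma G/(2(1-\gamma))$. It follows that
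$\kappa S\geq\gamma\sqrt G/(4\sqrt{1-\gamma})$, or equivalently,
\begin{equation}
\label{eq:share}
  \kappa S\geq c\,\bigl(\sqrt G+\kappa S\bigr)=c\,\Phi_t(\scrA_{t+1}).
\end{equation}

\emph{A supermartingale.} On each of the countably many events on which
$\scrA_{t+1}$ is constant, apply the supermartingale property to $A_0$
and (\ref{eq:sep}) to the other cells. With (\ref{eq:share}) and
(\ref{eq:split}), this gives,
\[
\begin{split}
  P_0\bigl(\Phi_{t+1}(\scrA_{t+1})\bigm|X^t\bigr)
  &\leq\sqrt G+(1-r^2)\,\kappa S\\
  &\leq(1-cr^2I_t)\,\Phi_t(\scrA_{t+1})
  \leq e^{-cr^2I_t}\,\Phi_t(\scrA_t).
\end{split}
\]
Thus $\Phi_t(\scrA_t)\exp(cr^2\sum_{s<t}I_s)$ is a supermartingale that
starts at one. Since $\kappa\leq1$ and the square root is subadditive,
$\Phi_n(\scrA_n)\geq\kappa M_n^{1/2}$. Taking expectations at $t=n$
proves the assertion.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
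Write $B=B_n(\tht_0)$ and $P_0=P_{\tht_0,n}$. Denote the left-hand side
of (\ref{eq:budget}) by $u_na_n$, so that $u_n\to0$. Let
$E_n=\{m_n(B)\leq u_n^{1/2}a_n\}\setminus O_n$. By (\ref{eq:density})
and condition~(i),
\[
  P_n^{\Pi_n|B}(E_n)=\frac1{\Pi_n(B)}\int_{E_n}m_n(B)\,dP_0
  \leq u_n^{1/2}\frac{a_n}{b_n}.
\]
Condition~(ii) implies that $P_0(E_n\cup O_n)\to0$.

Let $N$ be the count of lemma~\ref{lem:count} for $\scrV_n(\tht_0)$ and
$\gamma_n$, and let
$F_n=\{N\geq k_n,\;M_n\geq u_n^{1/2}a_n/\alpha_n\}$. By (\ref{eq:count})
and Markov's inequality,
\[
  P_0(F_n)\leq\Bigl(\frac{8\,\alpha_n}{\gamma_nu_n^{1/2}a_n}\Bigr)^{1/2}
  e^{-c(\gamma_n)k_nr_n^2}=\sqrt8\,u_n^{1/4}\to0.
\]
Suppose that some $D$ as in the theorem has $\tht_0\notin C_n(D)$. Then
$D$ lies in a member of $\scrV_n(\tht_0)$, so $N\geq k_n$. Also
$B\cap D=\varnothing$, so $m_n(B)\leq\alpha_nM_n$. (If $\alpha_n=1$,
this inequality holds without disjointness.) Therefore the sample lies
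in $E_n\cup O_n\cup F_n$, an event that does not depend on $D$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:iid}]
Where $r_n\geq1$, $C(D,r_n)=\scrP$, so we may assume that $r_n<1$. Let
$\scrV_n(P)$ consist of all non-empty $V\in\scrG$ with $H(P,\co V)>r_n$.
These sets are $r_n$-separated by lemma~\ref{lem:crit}, and the second
set in (\ref{eq:enlarge}) equals $C(D,r_n)$. With $\alpha_n=1$, the
left-hand side of (\ref{eq:budget}) is $a_ne^{-\omega_n}/\gamma$, so
theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:finite}]
We begin with the argument of \cite[lemma~8.1]{Ghosal00}. Let $B=B(\ep)$,
$h=\int\log(p_0/p)\,d\Pi(P|B)$ and $E=\{\sum_{i\leq n}h(X_i)\leq2n\ep^2\}$.
By Fubini's theorem and Jensen's inequality, $P_0h\leq\ep^2$ and
$P_0h^2\leq\ep^2$. So $P_0^n(E^c)\leq1/(n\ep^2)$ by Chebyshev's
inequality. On $E$, Jensen's inequality gives,
\begin{equation}
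\label{eq:evidence}
  \int_BL_n^\beta\,d\Pi\geq\Pi(B)\,e^{-\beta\sum_ih(X_i)}
  \geq e^{-(K+2\beta)n\ep^2},\qquad0<\beta\leq1.
\end{equation}
In particular $M_n\geq m_n(B)\geq e^{-\ell}$ on $E$.

If $r\geq1$, no sample size is exceptional. Otherwise, apply
lemmas~\ref{lem:crit} and~\ref{lem:count} to the family of all non-empty
$V\in\scrG$ with $H(P_0,\co V)>r$. Every exceptional $t<n$ is counted by
$N$. On $E\cap\{N\geq k\}$ the integrand in (\ref{eq:count}) is at least
$e^{-\ell/2+\ell}$, so that,
\begin{equation}
\label{eq:many}
  P_0^n\bigl(E\cap\{N\geq k\}\bigr)\leq\sqrt{8/\gamma}\;e^{-\ell/2}.
\end{equation}
This proves the first assertion. A $(\gamma,k)$-credible $D$ with
$P_0\notin C(D,r)$ would make $k$ sample sizes exceptional, which proves
the second.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:schwartz}]
By monotonicity it suffices to treat one pair of rational
$\gamma,r\in(0,1)$ at a time. Let $N_n$ be the count in the previous
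proof. By (\ref{eq:count}), Markov's inequality and the Borel--Cantelli
lemma, almost surely $c(\gamma)r^2N_n\leq-\frac12\log M_n+2\log n$ for
all large $n$. For a prior as assumed, $\liminf_nn^{-1}\log M_n\geq0$
almost surely \cite{Schwartz65}. Hence $N_n/n\to0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
We use example~\ref{ex:poly} with $b=b_n$ and work on the event $E$
defined there.

For (a) and (b), take $\rho=1$ and $w_n=1$. Then $j(t)=t$, and $M_t=1$
for all $t\leq n$ by (\ref{eq:poly}). So $P_0$ has posterior mass $b_n$
and the set $D$ of all $P_f$ has posterior mass $1-b_n$, at every stage.
At $t=n$ the latter mass sits at $P_{f_n}$. The distances follow from
(\ref{eq:polydist}), applied to singletons.

For (c), suppose first that $\lambda\log(1/(1-\gamma))<1$. Choose
$\lambda<\lambda_1<\lambda_2$, $\gamma<\gamma'<1$ and $0<\tau<1$ such that,
\[
  \lambda_2\log\frac1{1-\gamma'}<1,\qquad(1+\tau)\lambda_1<\lambda_2.
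\]
Put $\rho=\lambda_1\ell_n/k_n$ and $J=\lfloor\lambda_2\ell_n\rfloor$. For
large $n$, $\rho\leq1$ and $J<n$. Define the weights by
$\sum_{d\geq j}w_d=(1-\gamma')^{j-1}$ for $1\leq j\leq n$. If
$1\leq j(t)\leq J$, then by (\ref{eq:poly}),
\[
  \Pi(\{P_{f_{j(t)}}\}|X^t)\geq
  \frac{(1-b_n)\,\gamma'}{b_n(1-\gamma')^{-J}+1-b_n}.
\]
The right-hand side tends to $\gamma'$ by the choice of $\lambda_2$, so
it exceeds $\gamma$ for large $n$. Let $t_n=\lfloor\tau k_n\rfloor$ and
note that $t_n+k_n\leq n$. The variable $j(t)$ is binomial with
parameters $t$ and $\rho$, and $k_n\rho=\lambda_1\ell_n\to\infty$. By
Chebyshev's inequality, $j(t_n)\geq1$ and $j(t_n+k_n)\leq J$ with
probability tending to one. In that case $D=\{P_{f_1},\ldots,P_{f_J}\}$
has posterior mass at least $\gamma$ for $t_n\leq t<t_n+k_n$. By
(\ref{eq:polydist}), $H^2(P_0,\co D)\geq\lambda\ell_n/k_n$ for large $n$.

In the remaining case, $\lambda<1/2$. Put $r^2=\lambda\ell_n/k_n$, which
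tends to zero. Let $Q$ have density $(1-r^2)^2$ on the unit square and
the rest of its mass on a disjoint square. Take
$\Pi_n=b_n\delta_{P_0}+(1-b_n)\delta_Q$. Then $H^2(P_0,Q)=r^2$ and,
almost surely, for all $t\leq k_n$,
\[
  \frac{L_t(Q)}{b_n}\geq e^{\ell_n}(1-r^2)^{2k_n}
  =e^{(1-2\lambda+o(1))\ell_n}\to\infty.
\]
So $D=\{Q\}$ is $(\gamma,k_n)$-credible for large $n$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:adapt}]
Let $B$ and $E$ be as in the proof of theorem~\ref{thm:finite}, and let
$E'=E\cap\{M_n\leq e^{n\ep^2}\}$. Since $P_0^nM_n\leq1$, the complement
of $E'$ has probability at most $1/(n\ep^2)+e^{-n\ep^2}\leq2/(n\ep^2)$.
On $E'$, (\ref{eq:evidence}) with $\beta=1/2$ gives,
\[
  \Delta_n=\log M_n-2\log\int L_n^{1/2}\,d\Pi\leq(2K+3)\,n\ep^2\leq2\ell,
\]
which is the first assertion.

For the lower bound we compare R\'enyi divergences of different orders
(cf.\ \cite{vEH14}). Let $f=L_n/M_n$ be the posterior density and put
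$\beta=\eta/2$. By Jensen's inequality $\int f^{1-\beta}d\Pi\leq1$, so
the Cauchy--Schwarz inequality gives,
\begin{equation}
\label{eq:renyi}
  e^{-\Delta_n}=\Bigl(\int f^{1/2}\,d\Pi\Bigr)^2
  \leq\int f^\beta\,d\Pi=M_n^{-\beta}\int L_n^\beta\,d\Pi.
\end{equation}
Because $\eta\leq1$, Jensen's inequality also shows that,
\[
  P_0^nL_n(P)^\beta\leq\bigl(P_0^nL_n(P)^{1/2}\bigr)^\eta
  \leq e^{-\eta nH^2(P_0,P)}.
\]
Integrate this separately over the ball in (\ref{eq:upper}) and over its
complement to obtain $P_0^n\int L_n^\beta\,d\Pi\leq2e^{-\eta\ell}$. So
the event $E''=\{\int L_n^\beta\,d\Pi\leq e^{-3\eta\ell/4}\}$ fails with
probability at most $2e^{-\eta\ell/4}$. On $E'\cap E''$ we have
$M_n^{-\beta}\leq e^{\eta\ell/2}$, so (\ref{eq:renyi}) yields
$\Delta_n\geq\eta\ell/4$, that is, $\hat\ell\geq\ell$.

Let $r^2=\ell/(c(\gamma)k)$. If $r<1$, remove from $E'\cap E''$ the event
in (\ref{eq:many}). On what remains, every $(\gamma,k)$-credible $D$ has
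$H^2(P_0,\co D)\leq r^2\leq\hat\ell/(c(\gamma)k)$, which is (a). On the
same event,
\[
  \Pi(B|X^n)=\frac{m_n(B)}{M_n}\geq e^{-\ell-n\ep^2}>e^{-2\hat\ell}.
\]
So every $D$ as in (b) meets $B$. Since
$H^2(P_0,P)\leq\ep^2\leq\hat\ell/n$ for $P\in B$, this proves (b).
\end{proof}


\end{document}
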